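# Bounded Iterates of Linear Bregman ADMM with the Itakura–Saito Distance Converge on Nonconvex Subanalytic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of linear Bregman ADMM for nonconvex nonseparable problems requires kernels with Lipschitz gradients. This excludes the Itakura–Saito distance, whose kernel is the logarithmic barrier. In the metric of that kernel, the Kurdyka–Łojasiewicz inequality fails even for linear functions. We allow the barrier, with a common weight, on any blocks other than the last whose nonsmooth terms are convex. For subanalytic data, under the usual smoothness, range and penalty conditions, we prove that every bounded sequence of iterates has finite length and converges to a critical point. Neither strict complementarity nor isolation of critical points is assumed. If $r$ barrier coordinates vanish in the limit, the error is at most a negative power of the $r$-fold iterated logarithm of the iteration number, and this number of logarithms is optimal. The argument also gives convergence of bounded iterates of the Bregman proximal gradient method with Burg's entropy, for subanalytic objectives consisting of a relatively smooth $C^2$ term and a convex term.

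## 1. Introduction

This paper concerns the problem

$$\min\ \sum_{i=1}^{N-1}f_i(x_i)+g(x,y)\quad\text{s.t.}\quad \sum_{i=1}^{N-1}A_ix_i+By=b,\qquad x_i\ge0\ \ (i\in I),\tag{1}$$

where $x=(x_1,\dots,x_{N-1})$, $I\subset\{1,\dots,N-1\}$, each $f_i$ is proper and lower semicontinuous, and $g$ is differentiable and possibly nonconvex.

Chao, Deng and Jian [1] introduced the linear Bregman ADMM (LBADMM) for problems of this type. They proved that bounded iterates converge under a range condition on $B$, a lower bound on the penalty, and the Kurdyka–Łojasiewicz (KL) property. Related results appear in [2–4]. Their kernels are strongly convex and have Lipschitz gradients, so their Bregman distances are all comparable to the squared Euclidean distance. This rules out the distances that keep iterates positive without projection. The one studied here is the Itakura–Saito distance

$$\Delta_h(p,p')=\sum_j\Big(\frac{p_j}{p'_j}-1-\log\frac{p_j}{p'_j}\Big),\qquad h(p)=-\sum_j\log p_j ,$$

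generated by Burg's entropy $h$. (The example given this name in [1] is the Kullback–Leibler distance. It is also excluded there, and is treated in Remark 2.)

The difficulty is present even without linear constraints. Bauschke, Bolte and Teboulle [5] showed that $h$ is a natural kernel for Poisson inverse problems, but their theorem on convergence of iterates needs a kernel with closed domain. Bolte et al. [6] proved convergence for nonconvex objectives with kernels defined on the whole space. Bolte and Pauwels [7] constructed a kernel for which the iterates do not converge. Tseng, Bomze and Schachinger [8] obtained iterate convergence results for related interior methods on quadratic programs. Li, Zhu and Li [9] showed that Bregman ADMM almost surely does not converge to strict saddles, relying on separate guarantees for convergence itself.

The closest results are those of Chen and So [10] and Chen, Fan and So [11]. They use a scaled KL property to prove convergence of Bregman proximal methods for closed kernels, such as Shannon's entropy.

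Burg's entropy is not such a kernel, and the obstruction is real. For $F(p)=p$ on $(0,\infty)$, the gradient has norm $p|F'(p)|=F(p)$ in the Hessian metric of $h$. A desingularizing function would need derivative at least $1/F$, which is not integrable at zero. Moreover, every path to the boundary has infinite length in this metric.

Our results are the following.

1. Suppose that the data are subanalytic and that the smoothness, range and penalty conditions of [1] hold in the form of Assumption 1. Add a common multiple of $h$ to the kernels of the blocks $i\in I$, on which $f_i$ is assumed convex. Then bounded LBADMM iterates have finite Euclidean length and converge to a critical point of (1) (Theorem 1).
2. The error is then $O((\log_rk)^{-\varepsilon})$ for some $\varepsilon>0$. Here $r$ counts the barrier coordinates that tend to zero, and $\log_r$ is the $r$-fold logarithm. A polynomial example has error of order $(\log_rk)^{-1/2}$ (Proposition 3).
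3. The same conclusions hold for bounded iterates of the Bregman proximal gradient method with kernel $h$. The objective is the sum of a relatively smooth $C^2$ term and a convex term, both subanalytic (Theorem 2). This covers the Poisson problem of [5], including solutions on the boundary.

To our knowledge, these are the first convergence theorems for iterates with Burg's entropy on general subanalytic problems without a nondegeneracy assumption.

The proof shows that the logarithms of the iterates have a rational asymptotic direction. Dividing the potential by the corresponding monomial removes that direction and produces a new potential of the same kind. After at most $r$ divisions, a KL inequality holds. Dividing by a power of one radial variable and adding a small correction is the device of Kurdyka, Mostowski and Parusiński [12] in their proof of Thom's gradient conjecture. Here it is developed for several vanishing variables, in discrete time and for nonsmooth functions.

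Section 2 contains the geometric tools. Section 3 states the algorithm and proves its convergence. Section 4 gives the example and the application, and Section 5 concludes.

## 2. Preliminaries

For a positive vector $p$, the expressions $\log p$ and $1/p$ are taken coordinatewise, and $p^a=\prod_jp_j^{a_j}$. The coordinate vectors are $e_j$. For any sequence, $\delta x^k=x^k-x^{k-1}$. We put $\log_0k=k$ and $\log_{r+1}k=\log\log_rk$.

The letters $c,C$ denote positive constants independent of $k$, which may change from line to line. The symbol $\asymp$ means equality up to such factors. Estimates involving $k$ are asserted for all large $k$.

The limiting subdifferential is $\partial$, and $\Delta_\varphi(x,x')=\varphi(x)-\varphi(x')-\langle\nabla\varphi(x'),x-x'\rangle$. Let $\bar f_i$ be $f_i$ plus the indicator of the nonnegative orthant if $i\in I$, and $f_i$ otherwise. A *critical point* of (1) is a triple $(x,y,\lambda)$ with

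$$A_i^T\lambda-\nabla_{x_i}g(x,y)\in\partial\bar f_i(x_i),\qquad B^T\lambda=\nabla_yg(x,y),\qquad \sum_iA_ix_i+By=b.$$

*Definable* means globally subanalytic. A function on an open set is *locally definable* if its restriction to every compact box in that set is definable. Semialgebraic, real analytic and continuous subanalytic functions are locally definable. Definability is preserved by first-order formulas, and $p\mapsto p^a$ is definable for rational $a$.

**Proposition 1.**

(i) (See [13].) Definable families of nonempty sets have definable selections. Every finite definable partition is refined by a cylindrical cell decomposition. Definable functions of one variable are piecewise $C^1$ and monotone, and the number of pieces is bounded in each definable family.

(ii) (Preparation theorem, see [14, 15].) For a definable real function $\Phi$ of $Y=(Y',Y_m)\in\mathbb R^m$, there is a finite definable partition such that, on each piece,
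$$\Phi(Y)=\Phi_0(Y')\,|Y_m-\vartheta(Y')|^{q}\,\Phi_1(Y).$$
Here $q\in\mathbb Q$, the functions $\Phi_0,\vartheta$ are definable, $Y_m\ne\vartheta(Y')$, and $\frac12\le\Phi_1\le2$.

(iii) (Projection formula, see [16].) The domain of a definable lower semicontinuous function has a finite partition into definable $C^1$ manifolds on which the function is $C^1$. At each point, every subgradient projects onto the tangent space as the gradient of the restricted function.

The next definition is a logarithmic version of the conservative fields of [17].

**Definition 1.** A *gradient set* is a definable set $\mathcal G$ of tuples
$$(p,z,F,\xi,\zeta)\in(0,\infty)^n\times\mathbb R^M\times\mathbb R\times\mathbb R^n\times\mathbb R^M$$
such that every definable curve in $\mathcal G$ satisfies, except at finitely many parameter values,

$$F'=\langle\xi,(\log p)'\rangle+\langle\zeta,z'\rangle.\tag{2}$$

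By Proposition 1(iii), a definable lower semicontinuous function $F$ gives a gradient set. It consists of the tuples $(p,z,F(p,z),(p_j\chi_j)_j,\zeta)$ with $p>0$ and $(\chi,\zeta)\in\partial F(p,z)$.

The first lemma is a form of the known polyhedral structure of logarithmic limit sets [18].

**Lemma 1.** Let $Y^k\in(0,\infty)^m$, and suppose that $\langle a,\log Y^k\rangle$ tends to $+\infty$ or to $-\infty$ for each $a\in\mathbb Q^m\setminus\{0\}$. Put
$$\mathcal B_k(t)=\{Y:\|\log Y-\log Y^k\|_\infty\le t\}.$$
For a definable function $\Phi\ge0$ on $(0,\infty)^m$, one of the following holds:

- for every $t$, $\Phi=0$ on $\mathcal B_k(t)$ for large $k$;
- there are $a\in\mathbb Q^m$ and $c,C>0$ such that, for every $t$, $cY^a\le\Phi(Y)\le CY^a$ on $\mathcal B_k(t)$ for large $k$.

*Proof.* Use induction on $m$, the case $m=0$ being trivial. Take a cylindrical decomposition on whose cells $\Phi$ has the form in Proposition 1(ii). Extend functions of $Y'$ by zero outside their base cells. The induction hypothesis, applied to the characteristic functions of the base cells, shows that one fixed base cell contains the projection of $\mathcal B_k(t)$ for large $k$.

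Now consider the functions bounding the cells over this base cell, and the corresponding centers $\vartheta$. Apply the induction hypothesis to their positive and negative parts. Each of these functions, divided by $Y_m$, then tends uniformly on $\mathcal B_k(t)$ to $0$, $+\infty$ or $-\infty$, and the limit does not depend on $t$.

Hence $\mathcal B_k(t)$ eventually lies in one fixed cell. On $\mathcal B_k(t)$, the quantity $|Y_m-\vartheta|$ is within a factor two of $Y_m$ or of $|\vartheta|$, according to the limit of $\vartheta/Y_m$. Apply the induction hypothesis to $|\vartheta|$ and $|\Phi_0|$. ∎

The second lemma takes the place of the KL inequality.

**Lemma 2.** Let $(p^k,z^k,F_k,\xi^k,\zeta^k)$ lie in a gradient set $\mathcal G$, with $z^k$ bounded and $0<F_k\to0$. Put

$$s_k=-\log F_k,\qquad U^k=(\log p^k,\log F_k),\qquad \nu^k=\frac{(\xi^k,-F_k)}{\|\xi^k\|+F_k+\|\zeta^k\|}.$$

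Every subsequence has a further subsequence along which, for some $\varepsilon>0$,

$$\operatorname{dist}(\nu^k,\operatorname{span}_{\mathbb R}T)\le F_k^{\varepsilon},\qquad\text{where } T=\{a\in\mathbb Q^{n+1}:\langle a,U^k\rangle/s_k\to0\}.$$

*Proof.* By diagonal extraction, assume that $\langle a,U^k\rangle/s_k$ converges in $[-\infty,\infty]$ for every rational $a$. The set $T$ is a rational subspace. Choose a basis $a_1,\dots,a_{n+1}$ of $\mathbb Q^{n+1}$ such that the $a_i$ with $i>m$ form a basis of $T$.

Define $U$ and $\nu$ by the same formulas on all of $\mathcal G\cap\{F>0\}$. Put $Y_i=\exp\langle a_i,U\rangle$ and write $\nu=\sum_i\nu_ia_i$. The functions $Y_i,\nu_i$ are definable, and the $\nu_i$ are bounded. By (2), along definable curves,

$$\Big|\sum_i\nu_i(\log Y_i)'\Big|\le\|z'\|.\tag{3}$$

It suffices to bound $|\nu_i^k|$ by a positive power of $F_k$ for each $i\le m$. Suppose this fails for $i=1$. Along a further subsequence, $|\nu^k_1|\ge e^{-o(s_k)}$. On points with $\nu_1\neq0$, define

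$$W=1+\|z\|+|\nu_1|^{-1}+\sum_{i>m}(Y_i+Y_i^{-1}).$$

For $Y\in(0,\infty)^m$, let $\Phi(Y)$ be the supremum of $1/W$ over such points with $(Y_1,\dots,Y_m)=Y$, and zero if there are none. Then $\Phi$ is definable and $e^{-o(s_k)}\le\Phi(Y^k)\le1$.

For nonzero $a\in\mathbb Q^m$, the limit of $\langle a,\log Y^k\rangle/s_k$ is nonzero. Thus Lemma 1 applies, its second alternative holds, and its exponent must be zero. So there is $c_1>0$ such that, for every $t$, $\Phi>c_1$ on $\mathcal B_k(t)$ for large $k$.

Over the set $\{\Phi>c_1\}$, select definably a point with $W<1/c_1$. Restrict this selection to a full segment of $\mathcal B_k(t)$ along which only $Y_1$ varies. By (3),

$$c_1|(\log Y_1)'|\le C\sum_{i>m}|(\log Y_i)'|+\|z'\|.$$

The left side integrates to $2c_1t$. The functions $\log Y_i$ $(i>m)$ and the coordinates of $z$ are uniformly bounded, and have a uniformly bounded number of monotone pieces. So the integral of the right side is bounded independently of $t$ and $k$. This is impossible for large $t$. ∎

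## 3. Algorithm and Convergence

Fix $\beta,\gamma>0$ and differentiable functions $\psi_i,\phi$. Put $\varphi_i=\psi_i+\gamma h$ for $i\in I$, and $\varphi_i=\psi_i$ otherwise.

**Algorithm 1** (LBADMM [1]). Start from $w^0=(x^0,y^0,\lambda^0)$ with $x_i^0>0$ for $i\in I$. Updating the $x_i$ in order, set

$$\begin{aligned}
x_i^{k+1}\in\arg\min_{x_i}\Big\{&f_i(x_i)+\langle\nabla_{x_i}g(x^k,y^k),x_i\rangle+\Delta_{\varphi_i}(x_i,x_i^k)\\
&+\frac\beta2\Big\|\sum_{j<i}A_jx_j^{k+1}+A_ix_i+\sum_{j>i}A_jx_j^k+By^k-b-\frac{\lambda^k}\beta\Big\|^2\Big\},\\
y^{k+1}\in\arg\min_y\Big\{&g(x^{k+1},y)+\frac\beta2\Big\|\sum_iA_ix_i^{k+1}+By-b-\frac{\lambda^k}\beta\Big\|^2+\Delta_\phi(y,y^k)\Big\},\\
\lambda^{k+1}=\lambda^k-\beta\Big(&\sum_iA_ix_i^{k+1}+By^{k+1}-b\Big).
\end{aligned}$$

For $i\in I$, the minimization is over $x_i>0$. As in [1], the subproblems are assumed to have solutions.

**Assumption 1.**

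(i) $\nabla g$ is $l_g$-Lipschitz. Also $B\neq0$, and $\operatorname{Im}B$ contains $b$ and every $\operatorname{Im}A_i$. Let $\mu_B$ be the smallest positive eigenvalue of $B^TB$.

(ii) Each $\nabla\psi_i$ is Lipschitz, and $\psi_i-\frac{\sigma_i}2\|\cdot\|^2$ is convex for some $\sigma_i\in\mathbb R$. The function $\phi$ is $\sigma_\phi$-strongly convex, and $\nabla\phi$ is $l_\phi$-Lipschitz.

(iii) The sequence $(x^k,y^k)$ is bounded. For $i\in I$, the coordinates of $x_i^k$ are at most $R\in(0,\infty]$. Put $\bar\sigma_i=\sigma_i+\gamma/R^2$ for $i\in I$, and $\bar\sigma_i=\sigma_i$ otherwise.

(iv) $\displaystyle\bar\sigma_i>l_g+\frac{6l_g^2}{\beta\mu_B}$ for all $i$, and $\displaystyle\sigma_\phi>\frac{6(l_g^2+2l_\phi^2)}{\beta\mu_B}$.

(v) The functions $f_i$ and $g$ are locally definable, and $f_i$ is convex for $i\in I$.

**Remark 1.** For $I=\emptyset$, parts (i), (ii) and (iv) are the standing assumption of [1]. Taking $R=\infty$ shows that any multiple $\gamma>0$ of the barrier may be added to kernels admissible there. A finite $R$ permits the pure Itakura–Saito distance, $\psi_i=0$. It also permits $\psi_i=-\frac\beta2\|A_i\cdot\|^2$, which linearizes the penalty. Since $f_i$ may contain the indicator of an affine set, a barrier block may range over a simplex or any polyhedron in standard form that has a positive point.

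Collect the coordinates of the blocks $x_i^k$, $i\in I$, in $p^k\in(0,\infty)^n$. Put

$$u^k=\log p^k,\qquad \ell_k=\|\delta w^k\|+\|\delta y^{k-1}\|,\qquad \omega_k(a)=\sum_jp_j^k|a_j|.$$

We will use symmetric matrices $Q_k$ that act almost as the identity on small coordinates:

$$\langle a,Q_ka\rangle\ge c\|a\|^2,\qquad \|Q_ka-a\|\le C\omega_k(a)\qquad(a\in\mathbb R^n).\tag{4}$$

Write $Ax=\sum_iA_ix_i$, and let

$$L_\beta(x,y,\lambda)=\sum_if_i(x_i)+g(x,y)-\langle\lambda,Ax+By-b\rangle+\frac\beta2\|Ax+By-b\|^2.$$

For a constant $c_0>0$ chosen below, put $\widehat L(x,y,\lambda,\hat y)=L_\beta(x,y,\lambda)+c_0\|y-\hat y\|^2$ and $\hat w^k=(w^k,y^{k-1})$.

The next two lemmas adapt Lemmas 4, 5 and 7 of [1]. It is essential that the coefficient $\gamma$ is retained exactly.

**Lemma 3.** Under Assumption 1, $w^k$ is bounded. Moreover, there are $c_0>0$ and diagonal matrices $Q_k$ satisfying (4) such that

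$$\widehat L(\hat w^{k-1})-\widehat L(\hat w^k)\ge\gamma\langle\delta u^k,Q_k\delta u^k\rangle+c\ell_k^2.$$

*Proof.* Optimality of $y^k$ gives

$$B^T\lambda^k=\nabla_yg(x^k,y^k)+\nabla\phi(y^k)-\nabla\phi(y^{k-1}).\tag{5}$$

Since $\lambda^k-\lambda^0\in\operatorname{Im}B$, the multipliers are bounded, and

$$\|\delta\lambda^k\|^2\le\frac3{\mu_B}\Big(l_g^2\|\delta x^k\|^2+(l_g^2+l_\phi^2)\|\delta y^k\|^2+l_\phi^2\|\delta y^{k-1}\|^2\Big).\tag{6}$$

Let $\Gamma_i$ be the decrease, from $x_i^{k-1}$ to $x_i^k$, of the $i$th subproblem objective without its Bregman term. For $i\notin I$, minimality gives $\Gamma_i\ge\frac{\sigma_i}2\|\delta x_i^k\|^2$. For $i\in I$, that objective is convex and has the subgradient $\nabla\varphi_i(x_i^{k-1})-\nabla\varphi_i(x_i^k)$ at $x_i^k$. Hence

$$\Gamma_i\ge\sigma_i\|\delta x_i^k\|^2+\gamma\sum_{j\text{ in block }i}\frac{(\delta p_j^k)^2}{p_j^kp_j^{k-1}}.\tag{7}$$

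Put $\kappa=3/(\beta\mu_B)$ and $\Lambda=l_g/2+\kappa l_g^2$. By (iv), there is $\varepsilon_0>0$ with
$$\Lambda+\varepsilon_0\le\bar\sigma_i/2\ \text{ for all } i,\qquad 2\varepsilon_0\le\sigma_\phi/2-\kappa(l_g^2+2l_\phi^2).$$
Set $c_0=\kappa l_\phi^2+\varepsilon_0$.

Linearizing $g$ costs at most $\frac{l_g}2\|\delta x^k\|^2$. The $y$-step lowers $L_\beta$ by at least $\frac{\sigma_\phi}2\|\delta y^k\|^2$. The multiplier step raises it by $\|\delta\lambda^k\|^2/\beta$. Together with (6), these give

$$\widehat L(\hat w^{k-1})-\widehat L(\hat w^k)\ge\sum_i\big(\Gamma_i-(\Lambda+\varepsilon_0)\|\delta x_i^k\|^2\big)+\varepsilon_0\big(\|\delta x^k\|^2+\|\delta y^k\|^2+\|\delta y^{k-1}\|^2\big).$$

The last term is at least $c\ell_k^2$ by (6). The summands with $i\notin I$ are nonnegative.

For a coordinate $j$ of a block $i\in I$, set
$$q_j^k=1-\gamma^{-1}\max\{0,\Lambda+\varepsilon_0-\sigma_i\}\,p_j^kp_j^{k-1}.$$
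As $\Lambda+\varepsilon_0-\sigma_i<\gamma/R^2$, we have $c\le q_j^k\le1$ and $1-q_j^k\le Cp_j^k$. Also
$$\frac{(\delta p_j^k)^2}{p_j^kp_j^{k-1}}=4\sinh^2(\delta u_j^k/2)\ge(\delta u_j^k)^2.$$
Now (7) gives the claim with $Q_k=\operatorname{diag}(q_j^k)$. ∎

Write $\hat w^k=(p^k,z^k)$, where $z^k$ collects all remaining coordinates.

**Lemma 4.** Under Assumption 1, there is $(\chi^k,\zeta^k)\in\partial\widehat L(p^k,z^k)$ with

$$\big\|\chi^k-\gamma(1/p^k-1/p^{k-1})\big\|+\|\zeta^k\|\le C\ell_k.\tag{8}$$

*Proof.* The constraint residual at $w^k$ is $-\delta\lambda^k/\beta$. So every partially updated residual in iteration $k$ is $O(\ell_k)$. The optimality conditions therefore read

$$-G_i^k\in\partial f_i(x_i^k)\ \ (i\notin I),\qquad -G_i^k+\gamma(1/x_i^k-1/x_i^{k-1})\in\partial f_i(x_i^k)\ \ (i\in I),\tag{9}$$

where $G_i^k=\nabla_{x_i}g(x^k,y^k)-A_i^T\lambda^k+O(\ell_k)$. The $x_i$-gradient of the smooth part of $\widehat L$ at $\hat w^k$ is $G_i^k+O(\ell_k)$. Its gradients in $y,\lambda,\hat y$ are $O(\ell_k)$, using (5). Adding these gradients to the subgradients in (9) proves (8). ∎

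We now show that estimates of this kind force finite length. From here through Proposition 2, we do not use the algorithm. We let $p^k$ be any bounded positive sequence, $\ell_k$ any nonnegative numbers, and $Q_k$ any symmetric matrices satisfying (4). The notation $u^k,\omega_k$ is unchanged.

**Definition 2.** Let $E\subset\mathbb R^n$ be a subspace, and let $P$ be the orthogonal projection onto $E^\perp$. An *$E$-potential* consists of the following data, given for large $k$:

- points $(p^k,z^k,F_k,\xi^k,\zeta^k)$ of a gradient set, with $z^k$ bounded and $0<F_k\to0$;
- bounded numbers $\tau_k>0$ with $S_k:=\sum_{j\le k}\tau_j\to\infty$;
- numbers $\rho_k\ge\ell_k/\tau_k$.

With
$$s_k=-\log F_k,\qquad v^k=P\delta u^k/\tau_k,\qquad d_k=\|v^k\|+\rho_k,$$
we require, for some $\varepsilon>0$:

(P0) $|\langle a,u^k\rangle|/s_k\to\infty$ for every $a\notin E^\perp$;

(P1) $F_{k-1}-F_k\ge\tau_k\big(\langle v^k,Q_kv^k\rangle+c\rho_k^2-F_{k-1}^\varepsilon d_k^2\big)$;

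(P2) $|\xi_j^k+v_j^k|\le Cp_j^k\rho_k+F_{k-1}^\varepsilon d_k$ for all $j$, and $\|\zeta^k\|\le C\rho_k$.

The subspace $E$ records the directions already removed. Since $u^k$ is bounded above, (P0) gives

$$p_j^k\le F_k\quad\text{if }e_j\notin E^\perp.\tag{10}$$

**Lemma 5.** Every $E$-potential has the following properties.

(i) $F_k\le Cd_k$, $\ \tau_kd_k\le C\min\{F_{k-1}^{1/2},\delta s_k\}$, and $F_k\le C/S_k$.

(ii) The vectors $\theta^k=Pu^k/s_k$ converge to some $\theta\in\mathbb Q^n\cap E^\perp$. If $\theta\neq0$, then $s_{k-1}/s_k\to1$.

(iii) $|\langle\xi^k,\theta\rangle+F_k|\le F_k^\varepsilon d_k$ for some $\varepsilon>0$.

*Proof. Step 1: part (i).* By (P1) and (P2),

$$F_{k-1}-F_k\ge c\tau_kd_k^2,\qquad \|\xi^k\|+\|\zeta^k\|\le Cd_k.\tag{11}$$

If $d_k/F_k\to0$ along a subsequence, then $\nu^k\to-e_{n+1}$ in Lemma 2. The rational vector $e_{n+1}$ then lies in $\operatorname{span}_{\mathbb R}T$, and hence in $T$. This contradicts $\log F_k/s_k=-1$. So $F_k\le Cd_k$, and in particular $\delta s_k>0$.

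Since $\tau_k$ is bounded,

$$(\tau_kd_k)^2\le C(F_{k-1}-F_k)\le CF_{k-1}\min\{1,\delta s_k\}.\tag{12}$$

Also $\tau_kd_k\le C(F_{k-1}-F_k)/F_k=C(e^{\delta s_k}-1)$. As $\tau_kd_k$ is bounded, this gives $\tau_kd_k\le C\delta s_k$.

Finally, $1/F_k-1/F_{k-1}\ge c\tau_k$. This follows from (11) if $F_{k-1}\le2F_k$, and from boundedness of $\tau_k$ otherwise. Summation gives $F_k\le C/S_k$.

*Step 2: an Euler identity.* By (i), the vectors $\pi^k=P\delta u^k/\delta s_k$ and $\theta^k$ are bounded. Suppose that $\theta^k\to\bar\theta$ along a subsequence, and apply Lemma 2. If $(a,a_0)\in T$, then $\langle a,u^k\rangle/s_k\to a_0$. By (P0), $a\in E^\perp$, so $\langle a,\bar\theta\rangle=a_0$. Thus $(\bar\theta,-1)\perp T$. Along the further subsequence provided by Lemma 2,

$$|\langle\xi^k,\bar\theta\rangle+F_k|\le CF_k^\varepsilon d_k.\tag{13}$$

Since the first subsequence was arbitrary, $\langle\xi^k,\theta^k\rangle+F_k=o(d_k)$ along the whole sequence.

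Moreover $\omega_k(\theta^k)\to0$. For $e_j\notin E^\perp$ this follows from (10). For $e_j\in E^\perp$ we have $p_j^k|\theta_j^k|=p_j^k|\log p_j^k|/s_k\to0$. Hence (P2) yields

$$\langle v^k,\theta^k\rangle=F_k+o(d_k).\tag{14}$$

*Step 3: possible resting directions are rational.* Put $J_k=\|\theta^k\|^2-\langle\theta^k,\pi^k\rangle$. Let $\mathcal C$ be the compact set of all $\bar\theta$ such that $(\bar\theta,J)$ is a cluster point of $(\theta^k,J_k)$ for some $J\le0$. We claim that $\mathcal C\subset\mathbb Q^n$.

Take $0\ne\bar\theta\in\mathcal C$ and work along a corresponding subsequence. Then

$$\liminf\,\langle\theta^k,\pi^k\rangle\ge\|\bar\theta\|^2,\tag{15}$$

so $\|\pi^k\|\ge c$. By (12), $\|\pi^k\|^2\delta s_k\le CF_{k-1}$. Thus $\delta s_k\to0$, and $F_{k-1}-F_k=(1+o(1))F_k\delta s_k$. Now (11) gives $\|\pi^k\|\le CF_k/d_k$, so $d_k\le CF_k$.

Pass to limits $v^k/F_k\to\bar v$, $\rho_k/F_k\to\bar\rho$ and $Q_k\to\bar Q$. By (4), $\bar Q$ is positive definite and $\bar Q\bar\theta=\bar\theta$. By (14), $\bar v=\bar\theta/\|\bar\theta\|^2+v'$ with $v'\perp\bar\theta$. From (14) and (P1),

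$$\limsup\,\langle\theta^k,\pi^k\rangle=\limsup\frac{\tau_kF_k^2}{F_{k-1}-F_k}\le\frac1{\|\bar\theta\|^{-2}+\langle v',\bar Qv'\rangle+c\bar\rho^2}.$$

Comparison with (15) forces $v'=0$ and $\bar\rho=0$. By (P2), $\xi^k/F_k\to-\bar\theta/\|\bar\theta\|^2$ and $\zeta^k/F_k\to0$.

Lemma 2 now gives $(\bar\theta,\|\bar\theta\|^2)\in\operatorname{span}_{\mathbb R}T$, while $(\bar\theta,-1)\perp T$ by Step 2. The difference of these vectors is $(1+\|\bar\theta\|^2)e_{n+1}$. So the projection of $e_{n+1}$ onto $T^\perp$ is $(-\bar\theta,1)/(1+\|\bar\theta\|^2)$. Orthogonal projections onto rational subspaces have rational matrices. Hence $\bar\theta$ is rational.

*Step 4: parts (ii) and (iii).* Put $\iota_k=\delta s_k/s_{k-1}$, so that $\sum\iota_k=\infty$. We have $\delta\theta^k=\iota_k(\pi^k-\theta^k)$. Therefore $\|\delta\theta^k\|\le C\iota_k$ and $\|\theta^{k-1}\|^2-\|\theta^k\|^2\ge2\iota_kJ_k$. For every compact set $K$ disjoint from $\mathcal C$, it follows that

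$$\|\theta^{k-1}\|^2-\|\theta^k\|^2\ge c_K\big(\iota_k+\|\delta\theta^k\|\big)\quad\text{whenever }\theta^k\in K\text{ and }k\text{ is large},\tag{16}$$

with $c_K>0$. Since $P\delta u^k\to0$, we also have

$$\|\theta^k\|\le\frac{s_{k-1}}{s_k}\|\theta^{k-1}\|+o(1).\tag{17}$$

The norms of the points of $\mathcal C$ form a compact countable set. If $\|\theta^k\|$ did not converge, some closed interval of positive length, strictly between its lower and upper limits, would avoid this set. By (17), the norms would enter that interval from below infinitely often. This contradicts (16). So $\|\theta^k\|$ converges, and if its limit is zero then (ii) holds.

If the limit is positive, (17) gives $s_{k-1}/s_k\to1$. Then $\delta\theta^k\to0$, so the cluster set of $\theta^k$ is connected.

Suppose a cluster point lies outside $\mathcal C$, and let $K$ be a closed ball centered there and disjoint from $\mathcal C$. By (16) and $\sum\iota_k=\infty$, the sequence cannot remain in $K$. It therefore travels infinitely often from near the center to the boundary of $K$. Each trip lowers $\|\theta^k\|^2$ by a fixed amount, contradicting its convergence. So the cluster set is a connected subset of the countable set $\mathcal C$, and is a single rational point. This proves (ii).

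If (iii) failed for every $\varepsilon$, there would be a subsequence with $|\langle\xi^k,\theta\rangle+F_k|\ge e^{-o(s_k)}d_k$. This contradicts (13). ∎

**Lemma 6.** Consider an $E$-potential, with $\theta$ as in Lemma 5.

(i) If $\theta=0$, then $\sum_{j>k}\ell_j\le CS_k^{-\varepsilon}$ for some $\varepsilon>0$.

(ii) If $\theta\ne0$, there is an $(E+\mathbb R\theta)$-potential whose sums $\tilde S_k$ satisfy $\tilde S_k\ge c\log S_k$.

*Proof.* (i) Lemma 5(iii) gives $d_k\ge F_k^{1-\varepsilon}$, and we may take $\varepsilon\le\frac12$. If $F_{k-1}\le2F_k$, then (11) gives $\tau_kd_k\le C(F_{k-1}-F_k)F_{k-1}^{\varepsilon-1}$. Otherwise use $\tau_kd_k\le CF_{k-1}^{1/2}$. In both cases,
$$\ell_k\le\tau_kd_k\le C(F_{k-1}^\varepsilon-F_k^\varepsilon).$$
Sum this inequality and use $F_k\le C/S_k$.

(ii) Let $\tilde E=E+\mathbb R\theta$, and let $\tilde P$ be the projection onto $\tilde E^\perp$. Put

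$$\alpha=\theta/\|\theta\|^2\in\mathbb Q^n,\qquad m_k=(p^k)^{-\alpha},\qquad H_k=F_k/m_k.$$

Since $\langle\alpha,u^k\rangle=s_k(1+o(1))$, we have $m_k\to0$ and $H_k=e^{o(s_k)}$.

Write $\eta_k$ for any scalar or vector that is $O(F_k^\varepsilon)$ for some $\varepsilon>0$. This class is stable under multiplication by $e^{o(s_k)}$. By Lemma 5, it contains $F_{k-1}^\varepsilon$ and $\tau_kd_k$.

It also contains $\omega_k(\alpha)$. Indeed, suppose $\alpha_j\neq0$. Either (10) applies, or $u_j^k=s_k(\theta_j+o(1))$. In the second case $\theta_j<0$, because $p^k$ is bounded. In particular, $Q_k\alpha=\alpha+\eta_k$.

*Removing the direction $\theta$.* Lemma 5(iii) and (P2) give $\langle v^k,\alpha\rangle=F_k\|\alpha\|^2+\eta_kd_k$. With $v_\perp^k=\tilde Pv^k$, we get

$$v^k=F_k\alpha+v_\perp^k+\eta_kd_k,\qquad \langle\alpha,\delta u^k\rangle=\tau_k\big(F_k\|\alpha\|^2+\eta_kd_k\big).\tag{18}$$

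Using $F_k\le Cd_k$, we obtain

$$\langle v^k,Q_kv^k\rangle=F_k^2\|\alpha\|^2+\langle v_\perp^k,Q_kv_\perp^k\rangle+\eta_kd_k^2$$

and

$$m_{k-1}(H_{k-1}-H_k)=F_{k-1}-F_ke^{\langle\alpha,\delta u^k\rangle}=F_{k-1}-F_k-\tau_k\big(F_k^2\|\alpha\|^2+\eta_kd_k^2\big).$$

When (P1) is substituted, the terms $F_k^2\|\alpha\|^2$ cancel. Set $\tilde\tau_k=\tau_km_k$, which is bounded, and $\tilde v^k=v^k_\perp/m_k=\tilde P\delta u^k/\tilde\tau_k$. Since $m_{k-1}/m_k=1+\eta_k$,

$$H_{k-1}-H_k\ge\tilde\tau_k\Big(\langle\tilde v^k,Q_k\tilde v^k\rangle+c(\rho_k/m_k)^2-|\eta_k|(d_k/m_k)^2\Big).\tag{19}$$

*Absorbing the error.* Define

$$\tilde S_k=\sum_{j\le k}\tilde\tau_j,\qquad t_k=(1+\tilde S_k)^{-1/2},\qquad \tilde\rho_k=\rho_k/m_k+t_k^3,\qquad \tilde d_k=\|\tilde v^k\|+\tilde\rho_k.$$

Then $\tilde\tau_k\tilde\rho_k\ge\ell_k$. By Lemma 5(i), $\tilde\tau_k=\tau_kF_k/H_k\le e^{o(s_k)}\delta s_k$. Summation gives $t_k\ge e^{-o(s_k)}$. By (18),

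$$d_k/m_k\le C(\tilde d_k+H_k)\le e^{o(s_k)}\tilde d_k.\tag{20}$$

Also $t_{k-1}^4-t_k^4\ge2\tilde\tau_kt_k^6$. So (19) gives, with a smaller $c$,

$$\big(H_{k-1}+\tfrac12t_{k-1}^4\big)-\big(H_k+\tfrac12t_k^4\big)\ge\tilde\tau_k\big(\langle\tilde v^k,Q_k\tilde v^k\rangle+c\tilde\rho_k^2-|\eta_k|\tilde d_k^2\big)\ge0.\tag{21}$$

Thus $H_k+\frac12t_k^4$ eventually decreases to some $H^*\ge0$, and $H_k$ is bounded.

The errors in the second identity of (18) are summable, because $\sum|\eta_k|\tau_kd_k\le C\sum e^{-\varepsilon s_k}\delta s_k<\infty$. Summing that identity gives $\sum_{j\le k}\tau_jF_j\ge cs_k$. Since $\tilde\tau_j\ge c\tau_jF_j$ and $F_k\le C/S_k$, we obtain $\tilde S_k\ge c\log S_k$. In particular, $t_k\to0$.

*The new potential.* Consider the map

$$(p,z,F,\xi,\zeta;\,t)\mapsto\big(p,\ (z,t),\ p^\alpha F+t^4-H^*,\ p^\alpha(\xi+F\alpha),\ (p^\alpha\zeta,4t^3)\big),\qquad t\in\mathbb R.$$

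It is injective, and it is definable because $\alpha$ is rational. By the product rule, it carries a gradient set to a gradient set. Apply it to the $k$th point with $t=t_k$, and denote the new entries by tildes. Then

$$\tilde F_k=H_k+t_k^4-H^*\to0,\qquad \tilde F_k\ge\tfrac12t_k^4\ge e^{-o(s_k)}.$$

Hence $\tilde s_k=o(s_k)$, and every quantity $\eta_k$ is eventually bounded in norm by $\tilde F_k\le\tilde F_{k-1}$. Property (P1) follows from (21).

For (P2), equation (18) gives
$$\tilde\xi^k+\tilde v^k=(\xi^k+v^k+\eta_kd_k)/m_k.$$
The old (P2) and (20) then give the required bound. Clearly $\|\tilde\zeta^k\|\le C\tilde\rho_k$.

For (P0), let $a\notin\tilde E^\perp$. Either $a\notin E^\perp$, or $\langle a,u^k\rangle/s_k\to\langle a,\theta\rangle\ne0$. In both cases $|\langle a,u^k\rangle|\ge cs_k$, which suffices because $\tilde s_k=o(s_k)$. ∎

We obtain a barrier counterpart of the abstract descent theorem of Attouch, Bolte and Svaiter [19].

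**Proposition 2.** Let $F:\mathbb R^n\times\mathbb R^M\to\mathbb R\cup\{+\infty\}$ be definable and lower semicontinuous. Let $(p^k,z^k)$ be a bounded sequence in its domain, with $p^k>0$ and $\delta u^k\to0$. Suppose that $Q_k$ satisfies (4), that

$$F(p^{k-1},z^{k-1})-F(p^k,z^k)\ge\gamma\langle\delta u^k,Q_k\delta u^k\rangle+c\ell_k^2-C\|\delta u^k\|^3,\tag{22}$$

and that some $(\chi^k,\zeta^k)\in\partial F(p^k,z^k)$ satisfies (8). Let $r$ be the number of indices $j$ with $p_j^k\to0$. Then, for some $\varepsilon>0$,
$$\sum_{j>k}\ell_j\le C(\log_rk)^{-\varepsilon}.$$

*Proof.* The values of $F$ are eventually nonincreasing and are bounded below. Subtract their limit, and call the resulting values $F_k$. If $F_k$ is eventually zero, so is $\ell_k$. Otherwise $0<F_k\to0$, and (22) gives $\|\delta u^k\|\le CF_{k-1}^{1/2}$.

Set $\tau_k=1/\gamma$, $\rho_k=\gamma\ell_k$ and $\xi_j^k=p_j^k\chi_j^k$. By (8),

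$$\xi_j^k=\gamma(1-e^{\delta u_j^k})+O(p_j^k\ell_k)=-\gamma\,\delta u_j^k+O\big(\|\delta u^k\|^2+p_j^k\ell_k\big).$$

Together with (22), this shows that we have a $\{0\}$-potential, with exponent $\frac14$ and $S_k\ge ck$.

Apply Lemma 6 repeatedly. Each use of (ii) raises $\dim E$ by one. So (i) applies after $m\le n$ steps, when $\dim E=m$ and $S_k\ge c\log_mk$. The subspace $E$ lies in the span of those $e_j$ that are not in $E^\perp$. By (10), the corresponding coordinates tend to zero. Hence $m\le r$. ∎

**Theorem 1** (strong convergence). Under Assumption 1, the sequence $w^k$ generated by Algorithm 1 has finite length and converges to a critical point $w^*$ of (1). If $r$ coordinates of the blocks $x_i^*$, $i\in I$, are zero, then for some $\varepsilon>0$ and all large $k$,

$$\|w^k-w^*\|\le\sum_{j>k}\|w^j-w^{j-1}\|\le C(\log_rk)^{-\varepsilon}.$$

*Proof.* Let $F$ equal $\widehat L$ on a compact box whose interior contains the closure of $\{\hat w^k\}$, and $+\infty$ outside it. This function is definable, lower semicontinuous and bounded below. Lemma 3 gives (22) and $\delta u^k\to0$, and Lemma 4 gives (8). Proposition 2 yields convergence and the estimate.

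It remains to show that $w^*$ is critical. Feasibility follows from $\delta\lambda^k\to0$, and (5) gives $B^T\lambda^*=\nabla_yg(x^*,y^*)$. In (9), we have $G_i^k\to G_i^*:=\nabla_{x_i}g(x^*,y^*)-A_i^T\lambda^*$. The values $f_i(x_i^k)$ are bounded, since each is bounded below and $\widehat L(\hat w^k)$ is bounded above. So each $f_i(x_i^*)$ is finite.

For $i\notin I$, comparing $x_i^k$ with $x_i^*$ in the subproblem gives $\limsup f_i(x_i^k)\le f_i(x_i^*)$. Thus $f_i(x_i^k)\to f_i(x_i^*)$. Passing to the limit in (9) gives $-G_i^*\in\partial f_i(x_i^*)$.

For $i\in I$, take a positive $x'\in\operatorname{dom}f_i$. Convexity, (9) and the three-point identity for $\Delta_h$ give

$$f_i(x_i^k)-f_i(x')+\langle G_i^k,x_i^k-x'\rangle\le\gamma\big(\Delta_h(x',x_i^{k-1})-\Delta_h(x',x_i^k)\big).$$

The partial sums of the right side are bounded above. So the left side has nonpositive lower limit, and
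$$f_i(x_i^*)+\langle G_i^*,x_i^*\rangle\le f_i(x')+\langle G_i^*,x'\rangle.$$
This extends to every nonnegative $x'\in\operatorname{dom}f_i$, by taking convex combinations with $x_i^1>0$. Hence $-G_i^*\in\partial\bar f_i(x_i^*)$. ∎

**Remark 2.** Theorem 1 also allows additional nonnegative blocks with $f_i=0$ and kernel $\psi_i+\gamma'\sum_jx_{ij}\log x_{ij}$, where $\gamma'>0$. For these, require coordinates at most $R$ and use $\bar\sigma_i=\sigma_i+\gamma'/R$.

To see this, put $K_i^k=\langle\delta x_i^k,\delta\log x_i^k\rangle\ge\|\delta x_i^k\|^2/R$. In Lemma 3, such a block has $\Gamma_i\ge\sigma_i\|\delta x_i^k\|^2+\gamma'K_i^k$, so its summand is at least $cK_i^k$. We may therefore add $(K_i^k)^{1/2}$ to $\ell_k$.

Use $\sqrt{x_i}$ as part of the variable $z$. The optimality condition shows that $\delta\log x_i^k$ is bounded, so $x_{ij}^k(\delta\log x_{ij}^k)^2\le CK_i^k$. This gives (8) in the new variable. The proof of criticality is unchanged, with Shannon's entropy in place of $h$. These blocks do not contribute to $r$.

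## 4. Examples and Applications

We first show that the rate in Theorem 1 needs all $r$ logarithms.

**Proposition 3.** For every $r\ge1$, there is a semialgebraic instance satisfying Assumption 1, with $r$ barrier coordinates, for which $\|w^k-w^*\|\asymp(\log_rk)^{-1/2}$.

*Proof.* Take a barrier block $p\in\mathbb R^r$ with kernel $\gamma h$, and a block $t\in\mathbb R$ with kernel $\gamma t^2/2$. Let $f_i=0$, $A_i=0$, $B=1$, $b=0$ and $\phi(y)=y^2/2$. Put

$$g=p_1+p_1p_2+\dots+p_1\cdots p_r+p_1\cdots p_r\,t^4.$$

Multiply $g$ by a compactly supported semialgebraic $C^2$ function of $(p,t)$ that equals one near $[0,1]^{r+1}$. Its gradient is then Lipschitz. Choose $\beta$ and $\gamma\ge8$ large enough for Assumption 1(iv) with $R=1$.

Start from $p_j^0=t^0=1$ and $y^0=\lambda^0=0$. Then $y^k=\lambda^k=0$, the other coordinates remain in $(0,1]$, and

$$\frac1{p_j^{k+1}}-\frac1{p_j^k}=\frac{\partial_{p_j}g(p^k,t^k)}\gamma\asymp p_1^k\cdots p_{j-1}^k,\qquad t^{k+1}=t^k-\frac4\gamma p_1^k\cdots p_r^k\,(t^k)^3.$$

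Induction on $j$ and the integral test give $1/p_j^k\asymp\log_{j-1}k$. Moreover $(t^{k+1})^{-2}-(t^k)^{-2}\asymp p_1^k\cdots p_r^k$. So $(t^k)^{-2}\asymp\log_rk$, and $w^*=0$. ∎

Next consider minimizing $f+g$ over $x\ge0$ by the Bregman proximal gradient method of [5]:

$$x^{k+1}\in\arg\min_{x>0}\big\{f(x)+\langle\nabla g(x^k),x\rangle+\gamma\Delta_h(x,x^k)\big\},\qquad x^0>0.\tag{23}$$

Here the step size needs only the usual relative smoothness condition.

**Theorem 2.** Let $f$ be proper, lower semicontinuous, convex and locally definable. Let $g$ be $C^2$ and locally definable on an open set $\Omega\supset(0,\infty)^n$, and let $\gamma h-g$ be convex on $(0,\infty)^n$. Suppose that a sequence generated by (23) is bounded and has its cluster points in $\Omega$.

Then it has finite length and converges to a critical point $x^*$ of $f+g$ on the nonnegative orthant. If $x^*$ has $r$ zero coordinates, then $\|x^k-x^*\|=O((\log_rk)^{-\varepsilon})$ for some $\varepsilon>0$.

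*Proof.* Take a finite union of compact boxes in $\Omega$ whose interior contains the closure of the iterates. Let $F=f+g$ there, and $+\infty$ elsewhere. Put $p^k=x^k$ and $\ell_k=\|\delta x^k\|$. Optimality gives
$$\gamma(1/x^k-1/x^{k-1})-\nabla g(x^{k-1})\in\partial f(x^k).\tag{24}$$
By convexity of $f$ and of $\gamma h-g$,

$$F(x^{k-1})-F(x^k)\ge4\gamma\sum_j\sinh^2(\delta u_j^k/2)-\Delta_g(x^k,x^{k-1})\ge\gamma\Delta_h(x^{k-1},x^k).\tag{25}$$

Thus $\Delta_h(x^{k-1},x^k)\to0$, so $\delta u^k\to0$ and $\delta x^k\to0$. The Hessian of $g$ is therefore bounded on the segments $[x^{k-1},x^k]$, and (24) gives (8).

By Taylor's theorem, $\Delta_g(x^k,x^{k-1})=\frac12\langle\delta x^k,\nabla^2g(\bar x^k)\delta x^k\rangle$ for some $\bar x^k$ on that segment. With $X_k=\operatorname{diag}(\bar x^k)$, we have $\delta x_j^k=\bar x_j^k\,\delta u_j^k\,(1+O(\|\delta u^k\|))$. Convexity of $\gamma h-g$ gives $X_k\nabla^2g(\bar x^k)X_k\preceq\gamma\,\mathrm{Id}$.

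Choose $\varepsilon_0>0$ with $\varepsilon_0X_k^2\preceq\frac14\mathrm{Id}$ for all $k$, and set

$$Q_k=\mathrm{Id}-\frac1{2\gamma}X_k\nabla^2g(\bar x^k)X_k-\varepsilon_0X_k^2.$$

These matrices satisfy (4), and the first inequality in (25) gives (22). Proposition 2 applies. Criticality follows as in the last part of the proof of Theorem 1, with $G^k=\nabla g(x^{k-1})$. ∎

**Corollary 1** (Poisson inverse problems). Let $D$ be a nonnegative matrix without zero rows or columns, let $b>0$, and put
$$g(x)=\sum_i\big((Dx)_i-b_i\log(Dx)_i\big).$$
Let $f\ge0$ be lower semicontinuous, convex, locally definable and finite at some positive point. For $\gamma\ge\|b\|_1$ and every $x^0>0$, iteration (23) is well defined, has finite length, and converges to a minimizer of $f+g$ over $x\ge0$.

*Proof.* The function $g$ is analytic on $\Omega=\{x:Dx>0\}$. As in [5], Jensen's inequality gives $\langle a,\nabla^2g(x)a\rangle\le\|b\|_1\sum_j(a_j/x_j)^2$ for $x>0$. So $\gamma h-g$ is convex.

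Since $\partial_jg(x)+\gamma/x_j>0$ and $f\ge0$, each subproblem has a positive minimizer. The inequalities in (25) show that $f+g$ is nonincreasing along the iterates. Its sublevel sets in the nonnegative orthant are compact subsets of $\Omega$. Theorem 2 applies, and by convexity the limit is a minimizer. ∎

## 5. Conclusions

For subanalytic problems satisfying Assumption 1, linear Bregman ADMM converges with the Itakura–Saito distance, although the KL inequality in the corresponding metric can fail. The cost appears in the rate: each vanishing barrier coordinate can add one more logarithm. Proposition 2 uses only a descent estimate and a subgradient estimate, and it also settles convergence of the Bregman proximal gradient method with Burg's entropy under the hypotheses of Theorem 2.

Our proof uses bounded iterates, a common barrier weight, and convex nonsmooth terms on the barrier blocks. It does not cover a barrier on the last block, the log-determinant kernel, or kernels more singular than the logarithm.
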